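# Tail Minimaxity and Minimaxity in Normal Regression with Known Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimator of regression coefficients is tail minimax if its risk is at most that of least squares at all sufficiently large parameter values. Casella (1977) set out to deduce the minimaxity of ridge estimators from this weaker property. We determine what the tail of an estimator does imply. The setting is the normal linear model with known variance, at least three coefficients, any design of full rank and any positive definite quadratic loss. An estimator may be any measurable function of the least squares estimator with finite risk.

Every tail minimax estimator has a *total shrinkage* $\mu\in(-\infty,\infty]$, which is unaffected by changes on bounded sets. Let $b_1$ have risk everywhere strictly below that of least squares, and let $b_2$ be tail minimax. We prove that $\mu(b_1)\le\mu(b_2)$ if and only if, for every bounded set, some minimax estimator equals $b_1$ on that set and equals $b_2$ outside a larger bounded set.

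This gives a necessary and sufficient condition for an estimator to have the tail of a minimax estimator. In particular, every tail minimax generalized ridge estimator with nonnegative data-dependent constants can be made minimax by a change on a bounded set, where it need not keep the ridge form. The proof also shows that Lebesgue measure is, up to a factor, the only least favorable prior, proper or improper.

## 1. Introduction

To show that an estimator is minimax, one must bound its risk at every parameter value. It is usually much easier to do so at large values, where the risk can be expanded. This paper is about the passage from the second kind of bound to the first.

Consider the linear model
$$Y=Z\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where $Z$ has rank $p\ge3$ and $\sigma^2$ is known. We take $\sigma^2=1$. The loss of an estimator $b$ is $(b-\beta)'Q(b-\beta)$, with $Q$ positive definite. The least squares estimator $\hat\beta$ is sufficient, and it is minimax with constant risk. An estimator is therefore minimax exactly when its risk never exceeds that of $\hat\beta$.

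The motivating examples are the generalized ridge estimators
$$b=(Z'Z+M'KM)^{-1}Z'Y,\qquad K=\operatorname{diag}(k_1,\dots,k_p). \tag{1.1}$$
Here $M$ diagonalizes $Z'Z$ and $Q$ as in Section 2, and the $k_i\ge0$ are functions of $\hat\beta$. The estimator of Hoerl and Kennard (1970) is the case in which $Q$ is the identity and the $k_i$ are equal.

Berger (1976) introduced tail minimaxity and gave sufficient conditions for it. Casella (1977) computed the tail condition for a family of estimators (1.1). He argued that it suffices for minimaxity in that family by examining the extrema of a bound on the risk. We do not use that argument. He also observed that the tail condition conflicts with the aim of improving the conditioning of $Z'Z$.

Later work, such as Casella (1985), Maruyama and Strawderman (2005) and Tan (2015), proves minimaxity for particular families. In the negative direction, Maruyama and Takemura (2023) show that shrinkage rules which revert to the unbiased estimator for large data are, under mild conditions, not minimax. We know of no earlier characterization of the tails that minimax estimators can have.

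Tail minimaxity cannot imply minimaxity in general, because an estimator can be spoiled on a bounded set. The real questions are whether it can always be repaired on a bounded set, and what behavior is possible there. Both are answered by one number, which up to a positive factor is
$$\mu(b)=\int E_\beta\big[(\hat\beta-b)'Q(\hat\beta-\beta)\big]\,d\beta .$$
We prove the following.

* A strictly minimax $b_1$ can be kept on an arbitrary bounded set and given the tail of a tail minimax $b_2$, with minimaxity preserved, if and only if $\mu(b_1)\le\mu(b_2)$ (Theorems 4.1 and 5.1).
* A tail minimax estimator agrees with a minimax estimator outside a bounded set if and only if $\mu>0$ or it agrees with $\hat\beta$ outside a bounded set (Theorem 5.2). This can fail, but it never fails for the estimators (1.1).

No smoothness, symmetry or rate of decay is assumed, and the risk of $b_2$ may touch the minimax value at arbitrarily large parameters. Nor do we assume a sign for the unbiased estimate of the risk difference (Stein, 1981). For spherically symmetric problems in which that estimate does have the right sign, the monotonicity condition of Efron and Morris (1976) is a precursor of our criterion.

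The proof is indirect. If no repair exists, a minimax argument in the tradition of Wald (1950) and Stein (1955) produces a prior that obstructs it. We study this prior through the Fisher information of its marginal, as in Brown (1971). The main difficulty is to show that this information is finite. The idea that a flux at infinity should govern the joining of two solutions is borrowed from general relativity (Corvino, 2000), but no result from that subject is used.

Section 2 gives the canonical form. Section 3 contains the asymptotic results on priors. The main theorem is proved in Section 4, and Section 5 gives its converse and the characterization of tails. Section 6 returns to conditioning. Three auxiliary lemmas are proved in the Appendix.

## 2. The Canonical Problem

Choose a nonsingular $M$ and $D=\operatorname{diag}(d_1,\dots,d_p)$ with $M'M=Q$ and $M'D^{-1}M=Z'Z$. Put
$$X=D^{-1}M\hat\beta,\qquad \theta=D^{-1}M\beta,\qquad b=\hat\beta+M^{-1}g(X).$$
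Then $X\sim N(\theta,D^{-1})$ and the loss is $|D(X-\theta)+g(X)|^2$. We call the measurable function $g$ an *estimator* if its risk is finite everywhere. Least squares is $g=0$, with risk $T=\operatorname{tr}D$. The ridge estimator (1.1) is
$$g_i(x)=-\frac{k_id_i}{1+k_id_i}\,d_ix_i. \tag{2.1}$$

Let $\varphi$ be the $N(0,D^{-1})$ density, and write $PF=\varphi*F$, so that $PF(\theta)=E_\theta F(X)$. Let $B_n$ be the closed ball of radius $n$ about the origin. The *gain* $G_g$ is $T$ minus the risk of $g$. Expanding the loss gives
$$G_g=W_g-P|g|^2,\qquad W_g(\theta)=2\int g(x)\cdot\nabla\varphi(x-\theta)\,dx=-2\operatorname{div}Pg(\theta). \tag{2.2}$$
By the Cauchy–Schwarz inequality,
$$|W_g|\le2(T\,P|g|^2)^{1/2},\qquad\text{and hence}\qquad P|g|^2\le4T-2G_g. \tag{2.3}$$

The function $e^{t|x|}$ is at most a finite sum of exponentials of linear functions. So for each $t>0$ there is a finite set $F_t$ with
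$$e^{t|x|}\varphi(x)\le C_t\sum_{\eta\in F_t}\varphi(x-\eta). \tag{2.4}$$
Thus $\int|g|^2e^{t|x|}\varphi<\infty$ for all $t$, and the functions in (2.2) are smooth. Also, if $\int|g_n-g|^2e^{t|x|}\varphi\to0$ for all $t$, then $G_{g_n}\to G_g$ locally uniformly.

**Definition 2.1.** A function $w$ is *negligible* if $|w(\theta)|\le Ce^{C|\theta|}\varphi(\theta)$ for some $C$. An estimator is

* *minimax* if $G_g\ge0$ everywhere;
* *strictly minimax* if $G_g>0$ everywhere;
* *tail minimax* if $G_g\ge0$ outside a bounded set;
* *weakly tail minimax* if the negative part $(G_g)_-$ is negligible.

A tail minimax estimator is weakly tail minimax. Changing $g$ on a bounded set changes $G_g$ by a negligible function, so the weak property depends only on the tail of $g$. By (2.3), it implies that $P|g|^2$ and $W_g$ are bounded.

**Definition 2.2.** The *total shrinkage* of a weakly tail minimax estimator is
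$$\mu(g)=\int W_g\,d\theta=\int G_g\,d\theta+\int|g|^2dx\ \in(-\infty,\infty]. \tag{2.5}$$

For such $g$ and integrable $\psi$, Fubini's theorem gives
$$\int\psi W_g=2\int g\cdot\nabla P\psi. \tag{2.6}$$
Taking $\psi(\theta)=\exp(-\epsilon\theta'D\theta/2)$ and letting $\epsilon\downarrow0$, we obtain
$$\mu(g)=\lim_{\epsilon\downarrow0}\ -2\epsilon\int x'Dg(x)\,e^{-\epsilon x'Dx/2}\,dx. \tag{2.7}$$
Hence $\mu(g)$ does not change when $g$ is changed on a bounded set.

A *prior* is a nonzero measure $\pi$ whose marginal $m=\varphi*\pi$ is finite everywhere. By (2.4), negligible functions are $\pi$-integrable. The generalized Bayes rule is $\xi=\nabla\log m$, and $Dx+\xi(x)=D\,E(\theta\mid x)$. We write $I(\pi)=\int|\xi|^2m$.

If $\pi$ is finite and $P|g|^2$ is bounded on its support, then (2.2) gives
$$\int G_g\,d\pi=\int(2g\cdot\nabla m-|g|^2m)=I(\pi)-\int|g-\xi|^2m. \tag{2.8}$$

## 3. Priors That Are Least Favorable in the Tail

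We need a version of (2.8) for priors of infinite mass. For $r\ge1$ define
$$\Psi(y)=(1+|y|^2)^{-2p},\qquad\psi_r(x)=\Psi(x/r),\qquad\bar\psi_r(x)=E(\psi_r(\theta)\mid x).$$
Both $\psi_r$ and $\bar\psi_r$ increase to 1 as $r\to\infty$, and
$$|\partial^\alpha\psi_r|\le C_\alpha r^{-|\alpha|}\psi_r,\qquad\psi_r(x+y)\le e^{2p|y|}\psi_r(x). \tag{3.1}$$
Constants in this section may depend on the prior and the estimator, but never on $x$ or $r$.

Suppose that $\xi$ is bounded. Then $m(x+y)\le e^{C|y|}m(x)$, and with (2.4) this yields
$$C^{-1}m\le Pm\le Cm,\quad P(\psi_rm)\le C\psi_rm,\quad E(e^{t|\theta-x|}\mid x)\le C_t,\quad|\partial^\alpha m|\le C_\alpha m. \tag{3.2}$$
The measure $\psi_r\pi$ has marginal $\bar\psi_rm$. If this measure is finite and $g$ is weakly tail minimax, the first equality in (2.8) becomes
$$\int\psi_rG_g\,d\pi+\int|g-\xi|^2\bar\psi_rm=\int|\xi|^2\bar\psi_rm+2\int m\,g\cdot\nabla\bar\psi_r. \tag{3.3}$$

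The first lemma compares the posterior with the one under Lebesgue measure. It is essential that the main error term is proportional to the local size of $\xi$.

**Lemma 3.1.** Let $\xi$ be bounded. Let $\gamma_r(x)^2$ be the average of $|\xi|^2$ over the ball of radius $r^{-1/2}$ about $x$. For each integer $N\ge2$,
$$|\bar\psi_r-\psi_r|\le C\psi_r/r,\qquad|\nabla\bar\psi_r-\nabla P\psi_r|\le C_N\psi_r\,(r^{-1/2}\gamma_r+r^{-N}).$$
Moreover $\int\gamma_r^2\psi_rm\le CI_r$, where $I_r=\int|\xi|^2\psi_rm$.

*Proof.* The first bound follows from (3.1) and (3.2). The last holds because $\psi_rm$ varies by a bounded factor on unit balls.

For the second, fix $x$. Let $V$ have the posterior law of $\theta-x$, and let $V_0$ have density $\varphi$. Differentiation gives
$$\nabla\bar\psi_r(x)=E\{DV[\psi_r(x+V)-\psi_r(x)]\}-\xi(x)[\bar\psi_r(x)-\psi_r(x)],$$
$$\nabla P\psi_r(x)=E\{DV_0[\psi_r(x+V_0)-\psi_r(x)]\}.$$
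Expand $\psi_r$ about $x$ to degree $N-1$. By (3.1) and (3.2), the remainders contribute $O(r^{-N}\psi_r)$. The terms of degree $j$, for $1\le j<N$, contribute to the difference at most
$$Cr^{-j}\psi_r\max_{|\alpha|=j+1}|EV^\alpha-EV_0^\alpha|.$$
The function $v^\alpha\varphi(v)$ is a linear combination of derivatives of $\varphi$ of order at most $|\alpha|$. Integration shows that the coefficient of $\varphi$ itself is $EV_0^\alpha$. Therefore
$$|EV^\alpha-EV_0^\alpha|\le C\sum_{1\le|\nu|\le j+1}|\partial^\nu m(x)|/m(x).$$

Put $\tau=r^{-1/2}$ and $F(y)=\nabla m(y)/m(x)$. On the ball of radius $\tau$ about $x$ we have $|F|\le C|\xi|$. On the same ball, by (3.2), $F$ differs from its Taylor polynomial of degree $2N-1$ by $O(\tau^{2N})$. All norms on polynomials of that degree are equivalent, so rescaling to the unit ball gives
$$\tau^{|\nu|}|\partial^\nu F(x)|\le C(\gamma_r(x)+r^{-N}),\qquad|\nu|<2N.$$
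The terms of degree $j$ thus contribute at most $Cr^{-j/2}\psi_r(\gamma_r+r^{-N})$. The case $\nu=0$ bounds the remaining term $\xi(\bar\psi_r-\psi_r)$. ∎

**Theorem 3.1.** Let $\pi$ be a prior whose Bayes rule $\xi$ has finite risk. Suppose that, for some negligible $w\ge0$,
$$G_\xi\ge-w\ \text{ everywhere},\qquad G_\xi\le w\ \text{ almost everywhere }(\pi).$$
Then $\xi$ is bounded and $I(\pi)<\infty$.

*Proof.* By (2.3), $P|\xi|^2$ is bounded, so $\xi$ is bounded by Lemma 1 of the Appendix. We shall see that the first hypothesis makes large-scale averages of a smoothed $\sqrt m$ nearly decreasing. The second makes those of $m$ nearly increasing.

*Step 1: growth of $m$.* Let $u=\exp(\frac12P\log m)$. Then $C^{-1}m\le u^2\le Pm$ and $2\nabla u=uP\xi$. By (2.2) and Jensen's inequality,
$$4\Delta u/u=2\operatorname{div}P\xi+|P\xi|^2\le-G_\xi\le w. \tag{3.4}$$
This is the information inequality argument of Hodges and Lehmann (1951).

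Since $u$ grows at most exponentially, $wu$ is integrable. By the divergence theorem, the mean of $u$ over the sphere $|x|=\rho$ has derivative at most $C\rho^{1-p}$. As $p\ge3$, these means are bounded.

Also $u(x)$ is at most a constant times the integral of $u$ over the unit ball about $x$. Hence $m(x)\le C(1+|x|)^{2p}$. In particular $\int\psi_rm\le Cr^{3p}$, and $I_r$ and $\int\psi_r\,d\pi=\int\bar\psi_rm$ are finite. These growth bounds also justify the integrations by parts below.

*Step 2: an inequality for $I_r$.* Take $g=\xi$ in (3.3). The left side is at most $\int w\,d\pi<\infty$. By Lemma 3.1 with $N=3p$, the right side is at least
$$(1-Cr^{-1/2})I_r+2\int\nabla m\cdot\nabla P\psi_r-C.$$
So, for large $r$,
$$I_r\le4\int(Pm)\,\Delta\psi_r+C. \tag{3.5}$$

*Step 3: the averages of $m$ are bounded.* Put $u_r(y)=u(ry)$ and $H(r)=\int\Psi u_r^2$. By (3.2), $\int\psi_rm\,P|\xi|^2\le CI_r$. Hence, using (3.5) and (3.1),
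$$\int\Psi|\nabla u_r|^2\le Cr^{2-p}I_r\le C(H(r)+1). \tag{3.6}$$
For $F\in L^1\cap H^1$, splitting the Fourier transform at radius $\epsilon^{-1/2}$ gives Nash's inequality
$$\|F\|_2^2\le\epsilon\|\nabla F\|_2^2+C_\epsilon\|F\|_1^2.$$
Apply it to $F=\Psi^{1/2}u_r$. Step 1 gives $\|F\|_1\le C$, and (3.6) gives $\|\nabla F\|_2^2\le C(H(r)+1)$. Choosing $\epsilon$ small shows that $H(r)\le C$.

*Step 4: two nearly monotone averages.* Write $\nabla\Psi(y)=-k\,y\,\kappa(y)$, where $k>0$ and $\kappa$ is the probability density proportional to $\Psi(y)/(1+|y|^2)$. Define
$$A(r)=\int(Pm)(ry)\,\kappa(y)\,dy,\qquad U(r)=\int u_r\kappa.$$
Both are bounded, and $A\ge U^2$ because $Pm\ge u^2$. Integration by parts gives
$$\int(Pm)\Delta\psi_r=kr^{p-1}A'(r),\qquad\int\psi_r\Delta u=kr^{p-1}U'(r).$$
From (3.5) and (3.4),
$$4kA'(r)\ge(I_r-C)r^{1-p},\qquad U'(r)\le Cr^{1-p}. \tag{3.7}$$
It follows that $A$ and $U$ have limits $A_\infty$ and $U_\infty$, and that $U(r)\ge U_\infty-Cr^{2-p}$. It also follows that $\int_1^\infty r^{1-p}I_r\,dr<\infty$. Since $I_r$ is nondecreasing, $r^{2-p}I_r\to0$.

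*Step 5: $A_\infty=U_\infty^2$.* Let $V_0$ have density $\varphi$, and put $L=\log m(x+V_0)-P\log m(x)$. Then $EL=0$ and $|L|\le C(1+|V_0|)$. The Gaussian Poincaré inequality gives
$$Pm-u^2=u^2E(e^L-1)\le Cm\,(EL^2)^{1/2}\le Cm\,(P|\xi|^2)^{1/2}.$$
Therefore
$$A(r)-\int u_r^2\kappa\le C\big(H(r)\,r^{-p}I_r\big)^{1/2}\to0.$$

Next let $a$ be the mean of $u_r$ over $B_\rho$. By Step 1 it is bounded uniformly in $r$ and $\rho$. Use the Poincaré inequality and (3.6) inside $B_\rho$, and $\kappa\le C\rho^{-2}\Psi$ outside. This gives
$$\int u_r^2\kappa-U(r)^2\le\int(u_r-a)^2\kappa\le C_\rho\,r^{2-p}I_r+C\rho^{-2}.$$
Letting $r\to\infty$ and then $\rho\to\infty$ proves the claim.

*Step 6: conclusion.* We now have
$$A_\infty-A(r)\le U_\infty^2-U(r)^2\le Cr^{2-p}.$$
Integrate the first inequality of (3.7) from $r$ to $\infty$ and use the monotonicity of $I_r$. The result is
$$(I_r-C)\,\frac{r^{2-p}}{p-2}\le Cr^{2-p}.$$
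So $I_r$ is bounded, and $I(\pi)<\infty$. ∎

The next theorem shows that (2.8) survives with a single correction term.

**Theorem 3.2.** Let $\pi$ be a prior with $\xi$ bounded and $I(\pi)<\infty$. There is a constant $c\ge0$, depending only on $\pi$, such that every weakly tail minimax $g$ satisfies
$$\mathcal E_\pi(g):=\int G_g\,d\pi+\int|g-\xi|^2m=I(\pi)+c\,\mu(g), \tag{3.8}$$
with the convention $0\cdot\infty=0$.

*Proof.* We use a standard fact (Deny and Lions, 1954, together with Hardy's inequality). For $p\ge3$, a function with square integrable gradient is the sum of a constant and a function $v$ with $\int v^2|x|^{-2}<\infty$.

Since $4\int|\nabla\sqrt m|^2=I(\pi)$ and $m>0$, we may write $\sqrt m=\sqrt c+v$ with $c\ge0$. As $r^{-2}\psi_r\le|x|^{-2}$, dominated convergence gives
$$\epsilon_r^2:=r^{-2}\int\psi_rv^2\to0.$$
In particular $\int\psi_rm\le Cr^p$, so (3.3) applies.

Put $\phi=v\psi_r^{1/2}$ and $w=(G_g)_-$. By (2.2),
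$$\int\phi^2P|g|^2\le4\int\phi\,Pg\cdot\nabla\phi+\int w\phi^2\le\tfrac12\int\phi^2P|g|^2+8\int|\nabla\phi|^2+\int wv^2.$$
The last two terms are bounded in $r$, so $\int v^2P|g|^2<\infty$.

By (3.2), $\int m|g|^2$ is finite if and only if $\int m\,P|g|^2$ is. By what was just shown, this holds if and only if $c\int|g|^2$ is finite. If these quantities are infinite, both sides of (3.8) are $+\infty$.

Suppose they are finite, and let $r\to\infty$ in (3.3). The left side tends to $\mathcal E_\pi(g)$, and the first term on the right tends to $I(\pi)$. By (2.6), the last term equals
$$c\int\psi_rW_g+2\int(m-c)\,g\cdot\nabla P\psi_r+2\int m\,g\cdot(\nabla\bar\psi_r-\nabla P\psi_r).$$
The first of these three terms tends to $c\mu(g)$. Since $|m-c|=|v|(\sqrt m+\sqrt c)$, the second is bounded in absolute value by
$$C\epsilon_r\Big(\int(m+c)|g|^2\Big)^{1/2}.$$
By Lemma 3.1 with $N=p$, the third is bounded in absolute value by
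$$C\Big(\int m|g|^2\Big)^{1/2}\big(r^{-1/2}I(\pi)^{1/2}+r^{-p/2}\big).$$
Both bounds tend to zero. ∎

Call a prior *least favorable* if its Bayes rule is minimax and has risk $T$ almost everywhere with respect to that prior.

**Corollary 3.1.** The only least favorable priors are the positive multiples of Lebesgue measure.

*Proof.* For such a prior, Theorem 3.1 applies with $w=0$. Then (3.8) with $g=\xi$ reads $0=I(\pi)+c\mu(\xi)$. Since $\mu(\xi)\ge0$, we get $I(\pi)=0$, so $m$ is constant. Uniqueness of Laplace transforms identifies $\pi$. ∎

**Corollary 3.2.** Let $\Theta_n\supset B_n$ be compact sets of any shape. The minimax estimators for the restricted problems $\theta\in\Theta_n$ converge pointwise to least squares.

*Proof.* By Wald's theorem, the restricted minimax estimator is the Bayes rule $\xi_n$ of a prior $\pi_n$ on $\Theta_n$. It satisfies $G_{\xi_n}\ge\lambda_n$ on $\Theta_n$ for some $\lambda_n\ge0$, with equality $\pi_n$-almost everywhere.

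By (2.2), $\int\phi^2G_g\le4\int|\nabla\phi|^2$ for every $g$ and every smooth $\phi$ of compact support. Dilating $\phi$ shows that $\lambda_n\to0$. Normalize the priors and apply Lemma 3 of the Appendix with $B$ empty. By Corollary 3.1, every subsequence has a further subsequence along which $\xi_n\to0$. ∎

So although least squares is inadmissible, no estimator that dominates it arises as such a limit.

## 4. A Sufficient Condition for Joining Two Estimators

We can now prove the main theorem. It preserves the risk bounds of the two estimators as well as their values.

**Theorem 4.1.** Let $p\ge3$. Let $g_1$ be strictly minimax and $g_2$ weakly tail minimax, with $\mu(g_1)\le\mu(g_2)$. For every ball $B$ there are a minimax estimator $g$ and a larger ball $B'$ such that

i) $g=g_1$ and $G_g\ge G_{g_1}$ on $B$;

ii) $g=g_2$ and $G_g\ge G_{g_2}$ outside $B'$.

*Proof.* Write $G_i=G_{g_i}$. Take continuous functions $\chi$ and $\chi_n$ with values in $[0,1]$, as follows. The function $\chi$ has compact support and equals 1 on $B$. The function $\chi_n$ vanishes on $B_n$ and equals 1 outside $B_{n+1}$. For $n$ so large that $B_n$ contains the support of $\chi$, put
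$$q=\chi G_1,\qquad q_n=q+\chi_n(G_2)_+.$$
Let $\mathcal C_n$ be the class of estimators that equal $g_1$ on $B$ and $g_2$ outside $B_n$. It suffices to find $n$ and $g\in\mathcal C_n$ with $G_g\ge q_n$ everywhere. Suppose that there are none.

*Construction of an obstructing prior.* For each $\theta$, the set $\{g\in\mathcal C_n:G_g(\theta)\ge q_n(\theta)\}$ is closed, bounded and convex in $L^2(B_n\setminus B)$, and so is weakly compact. Finitely many of these sets therefore have empty intersection. Thus there is a compact $\Theta_n\supset B_n$ such that no $g\in\mathcal C_n$ has $G_g\ge q_n$ throughout $\Theta_n$.

Let $g_n^0\in\mathcal C_n$ equal $g_1$ on all of $B_n$. Then $G_{g_n^0}\to G_1\ge q$ locally uniformly. Hence
$$\omega_n=(q_n-G_{g_n^0})_++1/n$$
tends to zero locally uniformly.

Lemma 2 of the Appendix gives a finite prior $\pi_n$ on $\Theta_n$ and a number $\lambda_n$ with the following property. The member $h_n$ of $\mathcal C_n$ that equals the Bayes rule $\xi_n$ on $B_n\setminus B$ satisfies
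$$G_{h_n}\ge q_n+\lambda_n\omega_n\ \text{ on }\Theta_n,\quad\text{with equality almost everywhere }(\pi_n). \tag{4.1}$$
By the choice of $\Theta_n$, $\lambda_n<0$. Also $h_n$ maximizes $\int G_g\,d\pi_n$ over $\mathcal C_n$, and $G_{g_n^0}\ge q_n-\omega_n$. So $\lambda_n\ge-1$, and $q_n+\lambda_n\omega_n\to q$ locally uniformly.

Normalize $\pi_n$ so that $m_n(0)=1$, and pass to the subsequence given by Lemma 3 of the Appendix. Let $\pi$ be the limiting prior. The estimator equal to $g_1$ on $B$ and to $\xi$ elsewhere has gain at least $q$, with equality $\pi$-almost everywhere. This gain differs from $G_\xi$ by a negligible function, and $q$ is negligible. By Theorem 3.1, $\xi$ is bounded and $I(\pi)<\infty$. Theorem 3.2 and the hypothesis $\mu(g_1)\le\mu(g_2)$ now give
$$\mathcal E_\pi(g_1)\le\mathcal E_\pi(g_2). \tag{4.2}$$

*The contradiction.* By (4.1) and (2.8),
$$0>\int(G_{h_n}-q_n)\,d\pi_n=\int(G_2-q_n)\,d\pi_n+\int_{B_n}|g_2-\xi_n|^2m_n-\int_B|g_1-\xi_n|^2m_n.$$
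We pass to the limit in each term on the right. In the first, write
$$G_2-q_n=(1-\chi_n)(G_2)_+-[(G_2)_-+q].$$
The function in brackets is continuous and negligible, so its integrals converge. The integrals of $(1-\chi_n)(G_2)_+$ have lower limit at least $\int(G_2)_+d\pi$. Fatou's lemma applies to the second term, and dominated convergence to the third. Therefore
$$\mathcal E_\pi(g_2)\le\int q\,d\pi+\int_B|g_1-\xi|^2m<\infty.$$

Together with (4.2), this gives $\int(1-\chi)G_1\,d\pi\le0$. Since $G_1>0$, the prior $\pi$ has compact support. Then $Dx+\xi(x)=D\,E(\theta\mid x)$ is bounded, which is impossible because $\xi$ is bounded. ∎

## 5. Necessary and Sufficient Conditions

The condition on total shrinkage in Theorem 4.1 cannot be weakened.

**Theorem 5.1.** Let $p\ge3$, let $g_1$ be strictly minimax, and let $g_2$ be weakly tail minimax. The following are equivalent.

i) For every bounded set, some minimax estimator equals $g_1$ on that set and equals $g_2$ outside a larger bounded set.

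ii) $\mu(g_1)\le\mu(g_2)$.

*Proof.* Theorem 4.1 shows that (ii) implies (i). Assume (i), and let $h_n$ be the estimator it provides for $B_n$. Then $W_{h_n}\ge0$ and $\int W_{h_n}=\mu(g_2)$.

By (2.3), $P|h_n|^2$ and $P|g_1|^2$ are at most $4T$. Hence, for each $\theta$,
$$|W_{h_n}(\theta)-W_{g_1}(\theta)|\le8\sqrt T\,\big\{E_\theta\big[|D(X-\theta)|^2;\,|X|>n\big]\big\}^{1/2}\to0.$$
Fatou's lemma gives (ii). ∎

**Example.** For $0\le a\le2$ let
$$g^{(a)}(x)=-x\big\{(1+|x|)^{-p}-a(1+|x|^2)^{-p/2}\big\}.$$
Direct calculation gives
$$-\operatorname{div}g^{(a)}=p(1+|x|)^{-p-1}-ap(1+|x|^2)^{-p/2-1}.$$
The gain is $P(-2\operatorname{div}g^{(a)}-|g^{(a)}|^2)$, so as $|\theta|\to\infty$,
$$G_{g^{(a)}}(\theta)=2p|\theta|^{-p-1}-(1-a)^2|\theta|^{2-2p}+O(|\theta|^{-p-2}).$$
Every $g^{(a)}$ is therefore tail minimax. By the divergence theorem, $\mu(g^{(a)})=2(1-a)s_p$, where $s_p$ is the area of the unit sphere.

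Moreover $|g^{(0)}|^2\le(1+|x|)^{-p-1}$. So for $0<\epsilon\le1$, the estimator $\epsilon g^{(0)}$ is strictly minimax, with total shrinkage $2\epsilon s_p$.

**Theorem 5.2.** Let $p\ge3$. An estimator $g$ agrees outside a bounded set with a minimax estimator if and only if one of the following holds.

i) $g=0$ almost everywhere outside a bounded set.

ii) $g$ is weakly tail minimax and $\mu(g)>0$.

In case (ii), the minimax estimator can be chosen to have risk no larger than that of $g$ for all sufficiently large $|\theta|$.

*Proof.* Suppose that $g$ agrees with a minimax $h$ outside a bounded set. Then $g$ is weakly tail minimax, and (2.5) gives $\mu(g)=\mu(h)\ge\int|h|^2$. So either $\mu(g)>0$ or $h=0$ almost everywhere.

Conversely, in case (i) use least squares. In case (ii) apply Theorem 4.1 with $g_2=g$ and $g_1=\epsilon g^{(0)}$, where $\epsilon$ is so small that $2\epsilon s_p\le\mu(g)$. ∎

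In the example, $g^{(0)}$ and $g^{(2)}$ have asymptotically equivalent gains. The first is minimax, while the second cannot be made minimax by any change on a bounded set. The leading term of the risk expansion therefore does not decide the question. For estimators that shrink, however, the condition on $\mu$ can be dropped.

**Corollary 5.1.** Let $p\ge3$, and suppose that $x'Dg(x)\le0$ outside a bounded set. Then $g$ agrees outside a bounded set with a minimax estimator if and only if it is weakly tail minimax. In particular, every tail minimax ridge estimator (1.1), with arbitrary measurable $k_i(\hat\beta)\ge0$, can be made minimax by a change on a bounded set.

*Proof.* Necessity is contained in the proof of Theorem 5.2. For sufficiency, set $g=0$ on the exceptional bounded set. By Theorem 5.2, it is enough to show that $\mu(g)\le0$ forces $g$ to vanish almost everywhere outside a bounded set.

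Let $E_r=\{\theta:\theta'D\theta\le r^2\}$. The function $P1_{E_r}(x)$ is a decreasing function of $x'Dx$. So (2.6) gives $\int_{E_r}W_g\ge0$. If $\mu(g)\le0$, then $\int_{E_r^c}W_g\le0$. Hence, for some $C$ and all large $r$,
$$\int|g|^2\,P1_{E_r^c}=\int_{E_r^c}P|g|^2\le\int_{E_r^c}(G_g)_-\le e^{-r^2/2+Cr}.$$
If $x'Dx\ge(C+1)^2$, then $P1_{E_r^c}(x)\ge1-\Phi(r-C-1)$, where $\Phi$ is the standard normal distribution function. The ratio of this lower bound to $e^{-r^2/2+Cr}$ tends to infinity. So $g=0$ at almost all such $x$.

The last assertion follows from (2.1). ∎

In the original coordinates, the hypothesis is $\hat\beta'Qb\le\hat\beta'Q\hat\beta$. It holds whenever $b'Qb\le\hat\beta'Q\hat\beta$. For prediction loss, $Q=Z'Z$, it thus covers the lasso with any tuning rule that is a function of $\hat\beta$.

## 6. Tails and Conditioning

Ridge regression was introduced to make estimates less sensitive to the data, and total shrinkage is an aggregate measure of that reduction. In the original coordinates,
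$$W_g=2\operatorname{tr}\,Q\{\operatorname{Cov}(\hat\beta)-\operatorname{Cov}(b,\hat\beta)\}.$$
For $Q=Z'Z$, this is twice the number of degrees of freedom that $b$ saves relative to least squares. By Theorem 5.2, a nontrivial tail minimax tail belongs to a minimax estimator exactly when the saving, integrated over all parameter values, is positive.

Casella's conflict between minimaxity and conditioning concerns the constants
$$k_i=a_i\,r(x'Dx)/x'Dx,$$
with $a_i>0$ and $r$ nonnegative and nondecreasing. It comes from the tail requirement $\sum a_id_i^2>2\max_ia_id_i^2$. If $r$ is not identically zero, then $-x'Dg(x)$ is bounded away from zero for large $x$. So (2.7) gives $\mu=\infty$ for every such estimator that is tail minimax.

By Theorem 4.1, any strictly minimax estimator, for instance one selected for its conditioning, can be kept on an arbitrarily large bounded set and then given any one of these tails. The ordering of the $a_i$ in the tail thus places no further restriction on the estimator over that set. This does not remove the restrictions that minimaxity itself imposes there.

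Three questions remain open. The proof gives no bound on the radius of $B'$. It does not show that the estimator can keep the form (1.1) between $B$ and $B'$. Finally, it uses the known variance in Lemma 3.1, and we have not proved an analogue for estimated variance.

## Appendix: Auxiliary Lemmas

**Lemma 1.** For every prior,
$$|\xi(x)|\le C\Big(1+\int_{|y-x|\le1}|\xi(y)|\,dy\Big),$$
where $C$ depends only on $p$ and $D$. Also, the maximum of $|Dx+\xi(x)|$ over a closed ball is attained on its boundary.

*Proof.* The function $\log m(y)+y'Dy/2$ is convex. Hence $F(y)=\xi(y)+D(y-x)$ satisfies
$$F(y)\cdot(y-x)\ge F(x)\cdot(y-x).$$
If $F(x)\ne0$, it follows that $|F(y)|\ge|F(x)|\cos\vartheta$, where $\vartheta$ is the angle between $y-x$ and $F(x)$. Integrating over $\{|y-x|\le1,\ \vartheta\le\pi/3\}$ gives the first assertion. For the second, use $F(y)=\xi(y)+Dy$ and $\vartheta=0$. ∎

**Lemma 2.** Let $\Theta$ be compact and nonempty, $S$ a bounded Borel set, and $g^0$ an estimator. Let $q$ and $\omega>0$ be continuous. There are a finite prior $\pi$ on $\Theta$ and a number $\lambda$ such that the estimator $h_\pi$, equal to $\xi$ on $S$ and to $g^0$ elsewhere, satisfies $G_{h_\pi}\ge q+\lambda\omega$ on $\Theta$, with equality $\pi$-almost everywhere.

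*Proof.* Consider the weakly compact set of measures on $\Theta$ with $\int\omega\,d\pi=1$. On it define
$$J(\pi)=\sup_g\int(G_g-q)\,d\pi,$$
where the supremum is over estimators equal to $g^0$ outside $S$. By (2.8), it is attained at $h_\pi$. As a supremum of continuous functions, $J$ is lower semicontinuous, so it attains its minimum $\lambda$ at some $\pi$.

Fix $\theta\in\Theta$ and put $\pi_t=(1-t)\pi+t\delta_\theta/\omega(\theta)$, where $\delta_\theta$ is a unit point mass. Then
$$\lambda\le J(\pi_t)\le(1-t)\lambda+t\,\frac{G_{h_{\pi_t}}(\theta)-q(\theta)}{\omega(\theta)}.$$
As $t\downarrow0$, $h_{\pi_t}\to h_\pi$ uniformly on $S$. Hence $G_{h_\pi}(\theta)\ge q(\theta)+\lambda\omega(\theta)$. Equality holds almost everywhere because $J(\pi)=\lambda$. ∎

**Lemma 3.** Let $B$ be a ball or the empty set, and let $g_1$ be an estimator. Let $\pi_n$ be priors with $m_n(0)=1$. Let $h_n$ be estimators equal to $g_1$ on $B$ and to $\xi_n$ on $B_n\setminus B$. Suppose that $G_{h_n}\ge f_n$ on $B_n$ and $G_{h_n}=f_n$ almost everywhere $(\pi_n)$, where the $f_n$ are continuous and converge locally uniformly to $q$.

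Then there is a prior $\pi$ such that, along a subsequence:

i) $\int F\,d\pi_n\to\int F\,d\pi$ for every continuous negligible $F$;

ii) $m_n\to m$ and $\xi_n\to\xi$ pointwise, and boundedly on every ball;

iii) the estimator $h$ equal to $g_1$ on $B$ and to $\xi$ elsewhere has $G_h\ge q$, with equality $\pi$-almost everywhere.

*Proof.* By (2.3), $P|h_n|^2(\theta)$ is bounded in $n$ for each $\theta$. By (2.4),
$$\sup_n\int|h_n|^2e^{t|x|}\varphi<\infty\quad\text{for every }t. \tag{A.1}$$
The first part of Lemma 1 bounds $\xi_n$, uniformly in $n$, on each sufficiently large sphere about the origin. The second part then bounds it on every ball. Since $m_n(0)=1$, the $m_n$ are also bounded above and away from zero on every ball.

By (2.4) again, for each $t$ the probability measures $\varphi(\theta)\pi_n(d\theta)$ give bounded integrals to $e^{t|\theta|}$. A subsequence therefore converges weakly to a probability measure, which we write as $\varphi(\theta)\pi(d\theta)$. Uniform integrability gives (i). Applying (i) to $\varphi(x-\cdot)$ and its gradient gives (ii).

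By (ii), $h_n\to h$ in $L^2$ on every ball. With (A.1) and Fatou's lemma, this shows that $h$ has finite risk and that $\int|h_n-h|^2e^{t|x|}\varphi\to0$ for every $t$. Hence $G_{h_n}\to G_h$ locally uniformly, and $G_h\ge q$. Finally, for continuous $\chi$ of compact support,
$$\int\chi(G_h-q)\,d\pi=\lim\int\chi(G_{h_n}-f_n)\,d\pi_n=0.$$
This proves (iii). ∎

## References

1. Berger, J. O. (1976). Tail minimaxity in location vector problems and its applications. *Ann. Statist.* 4, 33–50.
2. Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.
3. Casella, G. (1977). Minimax ridge regression estimation. Mimeograph Series 497, Department of Statistics, Purdue University. Journal version: *Ann. Statist.* 8 (1980), 1036–1056.
4. Casella, G. (1985). Condition numbers and minimax ridge regression estimators. *J. Amer. Statist. Assoc.* 80, 753–758.
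5. Corvino, J. (2000). Scalar curvature deformation and a gluing construction for the Einstein constraint equations. *Comm. Math. Phys.* 214, 137–189.
6. Deny, J., and Lions, J.-L. (1954). Les espaces du type de Beppo Levi. *Ann. Inst. Fourier* 5, 305–370.
7. Efron, B., and Morris, C. (1976). Families of minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* 4, 11–21.
8. Hodges, J. L., and Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symp. Math. Statist. Prob.*, 13–22.
9. Hoerl, A. E., and Kennard, R. W. (1970). Ridge regression: biased estimation for nonorthogonal problems. *Technometrics* 12, 55–67.
10. Maruyama, Y., and Strawderman, W. E. (2005). A new class of generalized Bayes minimax ridge regression estimators. *Ann. Statist.* 33, 1753–1770.
11. Maruyama, Y., and Takemura, A. (2023). Non-minimaxity of debiased shrinkage estimators. arXiv:2306.04232.
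12. Stein, C. (1955). A necessary and sufficient condition for admissibility. *Ann. Math. Statist.* 26, 518–522.
13. Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.
14. Tan, Z. (2015). Improved minimax estimation of a multivariate normal mean under heteroscedasticity. *Bernoulli* 21, 574–603.
15. Wald, A. (1950). *Statistical Decision Functions.* Wiley, New York.
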